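# The Cost of Testing Survey Credibility: Type, Cotype, and the Order of Nested Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu et al. showed that $O(\epsilon^{-2})$ trusted samples suffice, in any dimension, to test whether a regression model fitted on a survey is within squared distance $\epsilon$ of the population model. We determine how far this bound can be improved for norm-bounded linear regression under arbitrary covariate distributions.

For covariates bounded in $\ell_s$ or in the Schatten $s$-norm, the optimal exponent of $1/\epsilon$ is $2$ for $s\le 4/3$, $\frac{5s-4}{4s-4}$ for $4/3\le s\le 2$, and $\frac{2s+2}{s+2}$ for $2\le s<\infty$. More generally, we find the exponent for every infinite-dimensional Banach space of type 2 or cotype 2. Whenever it is below 2 in these spaces, no assumption on the noise variance is needed.

In other spaces, type and cotype do not determine the answer. We find the exponent for every nested norm $\ell_{s_1}(\cdots(\ell_{s_h}))$, and it depends on the order of nesting: it is $7/4$ for $\ell_6(\ell_{3/2})$ and $2$ for $\ell_{3/2}(\ell_6)$.

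## 1 Introduction

A large survey is seldom drawn from exactly the population it describes, and samples that are drawn from that population are expensive. Basu, Chakraborty, Chanda, Das, Ghosh and Ray [B+25] proposed spending such trusted samples on one question: is the regression model fitted on the survey close to that of the population?

Their tester, SurVerify, compares the loss of the survey model on the two datasets. It uses $O(\epsilon^{-2}\log(1/\delta))$ trusted samples for every regression class. They argue that the dependence on $\epsilon$ is tight by comparing two distributions of the loss. That argument does not cover testers that also use the covariates, so we ask:

> *For which regression classes are $\epsilon^{-2}$ trusted samples necessary, and what is the true cost for the others?*

**Problem Formulation.** Covariates lie in the unit ball of a separable real Banach space $E$. The model class is
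$$\mathcal F_E=\{x\mapsto\theta(x):\ \theta\in E^*,\ \|\theta\|\le1\}.$$
Taking $E$ infinite-dimensional expresses the demand that bounds be independent of the dimension. A Hilbert space gives the Kernel class of [B+25] with kernel bounded by one, and the supremum norm gives their Lasso class.

The survey supplies a model $f_S\in\mathcal F_E$, and the population $\mathcal D^*$ has regression function $f^*$. As in the analysis of [B+25], the quantity tested is
$$\Delta=\mathbb E_{\mathcal D^*}\big(f_S(x)-f^*(x)\big)^2 .$$
A tester draws i.i.d. samples from $\mathcal D^*$. With probability at least $1-\delta$, it must accept if $\Delta\le\epsilon$ and reject if $\Delta>5\epsilon$. Throughout, $\epsilon\le2^{-8}$, $\delta\le1/4$ and $L=\log(1/\delta)$.

**Related Works.** Detection rates in the Gaussian sequence model are known for ellipsoids, $\ell_p$ bodies and Besov bodies [LS99, Bar02, IS03], and for quadratically convex orthosymmetric sets [LN23, LN26]. Sparse regression has been treated under Gaussian or independent designs [ITV10, C+18], and kernel tests appear in [LSC18, SLZ26]. Kong and Valiant [KV18] estimate explained variance from few samples under moment conditions on the design.

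Our lower bounds use the random-sign and sparse priors of this literature. We claim no novelty for the two endpoint exponents, $3/2$ for Hilbert space and $2$ for the Lasso, which the ellipsoid and sparse theories predict. The main difficulty is the upper bound for other norms, because an arbitrary design produces a set of signals with no coordinate symmetry.

The cost of *learning* $\mathcal F_E$ is governed by the type of $E$ [Gur01, MS04]. To our knowledge, the corresponding distribution-free testing rates have not been determined.

**Our Results.** We use the two assumptions of [B+25] in the following form.

**Assumption 1 (Bounded Regression Model).** Under $\mathcal D^*$, $\|x\|\le1$, $|y|\le1$, and $\mathbb E[y\mid x]=f^*(x)$ with $f^*\in\mathcal F_E$.

**Assumption 2 (Shared Noise Variance).** $\mathrm{Var}(y\mid x)$ is a constant $\sigma^2$, and the survey supplies $\hat\sigma^2$ with $|\hat\sigma^2-\sigma^2|\le\epsilon/10$.

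Let $n_E(\epsilon,\delta)$ be the least number of trusted samples for which a tester exists under both assumptions, and put $n_E(\epsilon)=n_E(\epsilon,1/4)$. Since $\mathbb E(y-f_S(x))^2=\Delta+\sigma^2$, the argument of SurVerify gives $n_E(\epsilon,\delta)=O(L/\epsilon^2)$ for every $E$. Our contributions are collected in Corollary 8.

1. **Spaces of Type 2 or Cotype 2.** We determine the exponent of $n_E(\epsilon)$ for all of them. For $\ell_s$ and Schatten norms with $4/3<s<\infty$, the bounds match up to constants in both $\epsilon$ and $\delta$. The tester allows arbitrary heteroskedastic noise, a setting left open in [B+25].

2. **Nested Norms.** We determine $n_E(\epsilon)$ up to logarithms for every nested norm. These are the norms behind group and hierarchical penalties. Two of them with the same type and cotype can have different exponents.

**Organization of the paper:** Section 2 gives the preliminaries. Section 3 introduces two geometric tools. Section 4 presents the testers and the matching lower bounds. Proofs are in the Appendix.

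## 2 Preliminaries: Type, Cotype, and Concentration

We write $s'$ for the conjugate exponent of $s$, and $\xi_j$ for independent uniform signs. The norm on $\mathbb R^n$ is Euclidean. Constants $c,C>0$ may depend on $E$ and change from line to line.

**A Primer on Type and Cotype.** The space $E$ has *type* $p\in[1,2]$ if
$$\mathbb E\Big\|\sum_j\xi_jx_j\Big\|\le T\Big(\sum_j\|x_j\|^p\Big)^{1/p}$$
for some $T$ and all finite sequences. It has *cotype* $q\in[2,\infty]$ if the reverse inequality holds with exponent $q$ and some positive constant. Let $p_E$ be the supremum of its types and $q_E$ the infimum of its cotypes. For $1\le s<\infty$, both $\ell_s$ and the Schatten class have $p_E=\min(s,2)$ and $q_E=\max(s,2)$, and these values are attained [TJ74].

We say that $E$ *locally contains* a sequence space $Z$ if, for each finite set of coordinates, there are $e_i\in E$ with $\frac12\|a\|_Z\le\|\sum a_ie_i\|\le\|a\|_Z$ for all $a$ supported on that set. We use two theorems.

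- **(F1)** [MP76] An infinite-dimensional $E$ locally contains $\ell_{p_E}$ and $\ell_{q_E}$. If $q_E=\infty$, then $p_E=1$.
- **(F2)** [Pis82] If $E$ has type $p>1$ and cotype $q$, then $E^*$ has type $q'$.

**Concentration.** Let $\zeta$ have independent coordinates in $[-1,1]$.

- **(F3)** [Tal95] If $\phi$ is convex and $\Lambda$-Lipschitz, then $\Pr(|\phi(\zeta)-\mathbb E\phi(\zeta)|\ge t)\le Ce^{-ct^2/\Lambda^2}$.
- **(F4)** [RV13] If $\mathbb E\zeta=0$ and $Q$ is an orthogonal projection of rank $r$, then $\big|\|Q\zeta\|^2-\mathbb E\|Q\zeta\|^2\big|\le C(\sqrt{rt}+t)$ with probability at least $1-2e^{-t}$.

**Conditioning on the Design.** Put $Y_i=(y_i-f_S(x_i))/2\in[-1,1]$. Given $x_1,\dots,x_n$, the $Y_i$ are independent. Their mean vector $u$ lies in the known compact symmetric set
$$K=\{(\theta(x_1),\dots,\theta(x_n)):\|\theta\|\le1\}\subset[-1,1]^n .$$
We have $\mathbb E\|u\|^2=n\Delta/4$. By Chernoff's bound, with probability at least $1-e^{-cn\epsilon}$,
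$$\Delta\le\epsilon\ \Rightarrow\ \|u\|^2\le0.3\,n\epsilon,\qquad \Delta>5\epsilon\ \Rightarrow\ \|u\|^2\ge0.9\,n\epsilon.\tag{1}$$
It therefore suffices to estimate $\|u\|^2$.

Our testers choose auxiliary objects that depend on the design. Rounding the $x_i$ to a countable dense set makes these choices measurable and perturbs $u$ arbitrarily little, so we suppress this step.

## 3 Superposition and Libraries: Two Geometric Tools

The first tool says that the norm of one signal can be estimated whenever a random sum of many signals has a short description. For $u\in[-1,1]^n$, let $P_u$ be the product distribution on $\{\pm1\}^n$ with mean $u$. Let $u_I$ be the restriction of $u$ to $I\subset[n]$.

**Definition 1 (Compressibility).** Fix $k$, and let $U\subset\mathbb R^n$ consist of vectors with $\|u\|^2\le k$. We call $U$ *$(M,\eta)$-compressible on $I$* if there is a finite $\mathcal N\subset\mathbb R^I$ such that $\log(2|\mathcal N|)\le\eta^2kM$ and
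$$\mathbb E\,\mathrm{dist}\Big(\sum_{j\le M}\xi_ju^j_I,\ \mathcal N\Big)\le\eta\sqrt{kM}\qquad\text{for all }u^1,\dots,u^M\in U .$$

**Lemma 2 (Norm Estimation by Superposition).** *For each $\gamma\in(0,1]$ there are $\eta\in(0,1)$ and $C$ with the following property. Let $k\ge C$ and $n\le k^3$, and let $M_0\le k$ be a positive integer. Let $U\subset[-1,1]^n$ be compact and symmetric, with $\|u\|^2\le k$ on $U$. Suppose that $U$ is $(M,\eta)$-compressible on $I$ whenever*

*(a) $M=M_0$, or*

*(b) $M\le M_0$ and $|I|\le2k^{1+2\gamma}M$.*

*Then there is a convex, $C\sqrt{kM_0}$-Lipschitz function $\phi:\mathbb R^n\to\mathbb R$ with*
$$\big|\mathbb E_{P_u}\phi-\|u\|^2\big|\le k/16\qquad\text{for all }u\in U.$$

Cotype enters through (F2): a signed sum of $M$ coefficient vectors has norm $O(M^{1/q'})$. Type then bounds the entropy of such sums.

The second tool approximates a signal by a subspace chosen in stages. Later stages offer more choices but add fewer dimensions. It is a multiscale version of Temlyakov's library widths [Tem98].

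**Definition 3 (Library).** A *$(D,k)$-library* $\mathcal L$ in $\mathbb R^n$ consists of:

- a base subspace $V_*$ of dimension at most $D$;
- for each integer $\ell\ge0$ with $2^\ell\le k$, a family $\mathcal V_\ell$ of at most $2^{2^\ell}$ subspaces, including $\{0\}$, each of dimension at most $k^22^{-\ell}$.

Its *models* are the spaces $V_*+\sum_\ell V_\ell$ with $V_\ell\in\mathcal V_\ell$. We write $\mathrm{dist}(u,\mathcal L)$ for the distance to the nearest model.

Let $w_E(D,k)$ be the infimum of all $w$ with the following property. For every $n$ and $v_1,\dots,v_n\in E$, some random $(D,k)$-library satisfies
$$\mathbb E\,\mathrm{dist}\big((\theta(v_i))_i,\ \mathcal L\big)^2\le w\,\|\theta\|^2\sum_i\|v_i\|^2\qquad\text{for every }\theta\in E^*.$$
For $\lambda,\nu\ge0$, we say that $E$ has *property $\mathsf P(\lambda,\nu)$* if
$$w_E(D,k)\le C\log^C(3+D+k)\,D^{-\lambda}k^{-\nu}\qquad\text{for all }D,k>0.$$

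Let $\ell_s(E)$ be the space of sequences $(x_g)$ in $E$ with norm $(\sum_g\|x_g\|^s)^{1/s}$. For $1<s<\infty$, put
$$a(s)=\min\{1,2/s'\},\qquad \tau(s)=2/\max\{s,s'\}.$$

**Lemma 4 (Exchange and Nesting Rules).** *Suppose $E$ has $\mathsf P(\lambda,\nu)$.*

1. *$E$ has $\mathsf P(\tilde\lambda,\tilde\nu)$ whenever $0\le\tilde\lambda\le\lambda$, $\tilde\nu\ge0$ and $2\tilde\lambda+\tilde\nu\le2\lambda+\nu$.*
2. *$\ell_s(E)$ has $\mathsf P(\lambda,\nu)$ if $\lambda\le\tau(s)$ and $\lambda+\nu\le a(s)$.*

The first rule can decrease $\lambda$ but cannot increase it. This is how the order of nesting enters the upper bound.

## 4 Testing Credibility at the Optimal Rate

### 4.1 Dimension Agnostic Algorithm Design

**Algorithm 1 (Superposition Tester).**

1. Draw $n$ samples. Round each $Y_i$ independently to $z_i\in\{\pm1\}$ with mean $Y_i$. Given the design, $z\sim P_u$.
2. Set $k=3n\epsilon/2$ and $M_0=\lfloor c_1k/L\rfloor$, where $c_1$ is a small constant.
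3. Let $k_j=2^jk$ for $j=0,1,\dots$, stopping at the first $k_j\ge n$. Let $\phi_j$ be given by Lemma 2 for the set $\{v\in K:\|v\|^2\le k_j\}$.
4. REJECT if $\phi_j(z)>3k_j/8$ for some $j$. Otherwise ACCEPT.

**Algorithm 2 (Library Tester).**

1. Draw $n$ samples, and draw a $(k^2,k)$-library for $x_1,\dots,x_n$ as in Definition 3. The parameter $k$ is set in Appendix D.
2. Compute $\hat T=\max_V\big(\|\Pi_VY\|^2-\frac14\hat\sigma^2\dim V\big)$, where $V$ ranges over the models and $\Pi_V$ is the orthogonal projection.
3. REJECT if $\hat T>n\epsilon/2$. Otherwise ACCEPT.

Testing by scanning a collection of subspaces follows Baraud, Huet and Laurent [BHL03].

### 4.2 Theoretical Analysis: Correctness and Sample Complexity

**Theorem 5 (Upper Bound from Type and Cotype).** *Let $E$ have type $p>1$ and cotype $q<\infty$. Put $\alpha=2/p'$ and $\beta=\alpha+2/q-1$, and suppose $\alpha+\beta>1$. Under Assumption 1 alone, Algorithm 1 is correct with probability $1-\delta$ once*
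$$n\ge\frac C\epsilon\Big[\big(L^\beta/\epsilon\big)^{1/(\alpha+\beta)}+L\Big].$$

**Theorem 6 (Upper Bound for Nested Norms).** *Let $E=\ell_{s_1}(\ell_{s_2}(\cdots(\ell_{s_h})))$ with $1<s_i<\infty$, and put*
$$\kappa=\min_{i\le j}\big[a(s_i)+\tau(s_j)\big].$$
*Under Assumptions 1 and 2, Algorithm 2 is correct with probability $3/4$ using $O(\epsilon^{-1-1/\kappa}\log^C(1/\epsilon))$ samples.*

### 4.3 Lower Bound on Sample Complexity: Three Obstructions

**Theorem 7 (Lower Bounds).** *Every $E\ne\{0\}$ has $n_E(\epsilon,\delta)\ge cL/\epsilon$. Moreover:*

1. *If $E$ locally contains $\ell_q$ with $2\le q<\infty$, then $n_E(\epsilon,\delta)\ge cL^{2/(q+2)}\epsilon^{-(2q+2)/(q+2)}$.*
2. *If $E$ locally contains $\ell_p$ with $1\le p\le2$, then $n_E(\epsilon,\delta)\ge c\min\{L\epsilon^{-2},\sqrt L\,\epsilon^{-1-p'/4}\}$. Without Assumption 2, the first term of the minimum can be omitted.*
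3. *If $E$ locally contains $\ell_p(\ell_q)$ with $1<p<2<q<\infty$, then $n_E(\epsilon)\ge c\min\{\epsilon^{-2},\epsilon^{-1-1/(2/p'+2/q)}\}$.*

*These bounds hold even if the tester knows the survey distribution and the covariate distribution of the population.*

**Corollary 8 (Optimal Sample Complexity).** *Let $E$ be infinite-dimensional, with $p=p_E$ and $q=q_E$.*

1. *If $p\le4/3$, then $n_E(\epsilon)=\Theta(\epsilon^{-2})$.*
2. *If $p=2$ or $q=2$, then*
$$\lim_{\epsilon\to0}\frac{\log n_E(\epsilon)}{\log(1/\epsilon)}=1+\min\Big\{1,\ \max\Big\{\frac{p'}4,\frac q{q+2}\Big\}\Big\}.$$
3. *If $E$ has type $2$ and cotype $q$, then $n_E(\epsilon,\delta)=\Theta\big(L^{2/(q+2)}\epsilon^{-(2q+2)/(q+2)}+L/\epsilon\big)$.*
4. *If $E$ has cotype $2$ and type $p>4/3$, then $n_E(\epsilon,\delta)=\Theta\big(\sqrt L\,\epsilon^{-1-p'/4}+L/\epsilon\big)$.*
5. *For the nested norm of Theorem 6, $n_E(\epsilon)$ equals $\epsilon^{-1-\min\{1,1/\kappa\}}$ up to logarithmic factors.*

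**Discussions:**

1. *Entropy does not determine the cost of testing.* Every space of type 2 obeys the same entropy bound as Hilbert space (Lemma 9). Their testing exponents nevertheless fill the interval $[3/2,2)$.

2. *The order of nesting matters.* Both $\ell_6(\ell_{3/2})$ and $\ell_{3/2}(\ell_6)$ have $p_E=3/2$ and $q_E=6$. The first has $\kappa=4/3$ and exponent $7/4$. The second has $\kappa=1$, so SurVerify is optimal for it.

3. *When the shared variance is needed.* The rates in parts 3 and 4 are achieved without Assumption 2. If $p_E<4/3$, then by Theorem 7(2) no tester achieves even $O(\epsilon^{-2})$ without it.

## 5 Discussions, Limitations, and Future Works

Our bounds concern sample size, and we do not claim that either tester runs in polynomial time. Theorem 6 loses logarithmic factors and uses Assumption 2. The Ridge class of [B+25] pairs $\ell_2$ coefficients with $\ell_\infty$ covariates, so it is not of the dual form studied here.

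For a general space with $4/3<p_E<2<q_E$, our bounds need not meet. It would be interesting to know whether the three obstructions in Theorem 7 determine the exponent of every Banach lattice.

# Appendix

## A Norm Estimation by Superposition: Proof of Lemma 2

Set $J=\lceil1/\gamma\rceil$, $b=6/\gamma$ and $B=b+1$. Define $\eta$ by $20B\sqrt\eta\,(J+1)=1/16$, and assume $k>192(J+1)$. Let $\mathcal C$ be the class of convex $\Lambda$-Lipschitz functions on $\mathbb R^n$, where $\Lambda=2B(J+1)\sqrt{kM_0/\eta}$.

**Step 1: Reduction to two priors.** This is the usual duality between estimators and pairs of priors; compare [PW19]. The functions $u\mapsto\mathbb E_{P_u}\phi-\|u\|^2$, for $\phi\in\mathcal C$, form a convex subset of $C(U)$ that is invariant under adding constants.

Suppose this set misses the open ball of radius $k/16$. By Hahn–Banach, some signed measure of norm one integrates all its members to at least $k/16$. Invariance under constants forces the measure to have total mass zero. It therefore equals $(\pi_1-\pi_0)/2$ for probability measures $\pi_0,\pi_1$.

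So it suffices, given any $\pi_0,\pi_1$, to find $\phi\in\mathcal C$ with
$$\Big|\int\big(\mathbb E_{P_u}\phi-\|u\|^2\big)\,d(\pi_1-\pi_0)(u)\Big|<k/8.\tag{2}$$
We may assume both priors are symmetric. Indeed, if $\phi$ works for their symmetrizations, then $(\phi(z)+\phi(-z))/2$ works for the original priors.

**Step 2: Sorting the coordinates.** Let $v_i=\int u_i^2\,d(\pi_0+\pi_1)$, so that $\sum_iv_i\le2k$. For $0\le j\le J$, let $M_j=\lceil M_0k^{-j\gamma}\rceil$. Then $M_J=1$. Place $i$ in $I_j$ if $j$ is the least index with
$$(M_j-1)v_i\le k^{-\gamma}.\tag{3}$$
For $j\ge1$ we have $M_{j-1}-1\le k^\gamma M_j$. Hence $v_i>k^{-2\gamma}/M_j$ on $I_j$, and $|I_j|\le2k^{1+2\gamma}M_j$.

Thus $U$ is $(M_j,\eta)$-compressible on $I_j$ for every $j$. Fix one pair $(I,M)=(I_j,M_j)$ and its set $\mathcal N$.

**Step 3: Estimating the norm of a sum.** On $\mathbb R^I$ define the seminorm
$$\psi(w)=\max_{a\in\mathcal N\setminus\{0\}}|\langle a,w\rangle|/\|a\|,$$
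with an empty maximum equal to zero. Using the point of $\mathcal N$ nearest to $w$ gives
$$\|w\|-2\,\mathrm{dist}(w,\mathcal N)\le\psi(w)\le\|w\|.$$
Let $R=\sqrt{kM/\eta}$, $h(t)=t^2-(t-R)_+^2$ and $F=h\circ\psi$. Then $F$ is convex and $2R$-Lipschitz, and
$$0\le\|w\|^2-F(w)\le\|w\|^4/R^2+4R\,\mathrm{dist}(w,\mathcal N).\tag{4}$$

For $w\in[-B,B]^I$, put $\Psi(w)=\mathbb EF(BZ)$ with $Z\sim P_{w/B}$. Elsewhere put $\Psi=F$. The vector $BZ-w$ is subgaussian with variance proxy $B^2$, so
$$|\Psi(w)-F(w)|\le2R\,B\sqrt{2\log(2|\mathcal N|)}\le3B\sqrt\eta\,kM.\tag{5}$$

Let $W$ be the sum of $M$ independent copies of $u_I$, where $u\sim\pi$ and $\pi\in\{\pi_0,\pi_1\}$. By symmetry we may insert random signs. This gives
$$\mathbb E\|W\|^2=M\int\|u_I\|^2d\pi,\qquad\mathbb E\|W\|^4\le3(kM)^2,\qquad\mathbb E\,\mathrm{dist}(W,\mathcal N)\le\eta\sqrt{kM}.$$
Combining these with (4) and (5),
$$\Big|\frac1M\mathbb E\Psi(W)-\int\|u_I\|^2d\pi\Big|\le10B\sqrt\eta\,k.\tag{6}$$

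**Step 4: Adding a known signal to the data.** Fix $V\in[-b,b]^I$. Given $z\in\mathbb R^n$, form $Z'\in\mathbb R^I$ with independent coordinates as follows. With probability $1/B$, set $Z'_i=Bz_i$. Otherwise, let $Z_i'$ be $B$ times a random sign of mean $V_i/b$.

The function $\phi_V(z)=\mathbb EF(Z')$ is convex and $2BR$-Lipschitz. If $z\sim P_u$, the $Z_i'$ are independent, take values $\pm B$, and have means $u_i+V_i$. Hence
$$\mathbb E_{P_u}\phi_V=\Psi(V+u_I).$$

**Step 5: Replacing one summand at a time.** Draw $u^1,\dots,u^M\sim\pi_1$ and $\bar u^1,\dots,\bar u^M\sim\pi_0$ independently. Define
$$W_t=\sum_{j\le t}u_I^j+\sum_{j>t}\bar u_I^j,\qquad V_t=W_t-u_I^t=W_{t-1}-\bar u_I^t,$$
$$\phi_I(z)=\frac1M\sum_{t=1}^M\mathbb E\big[\mathbf 1\{\|V_t\|_\infty\le b\}\,\phi_{V_t}(z)\big].$$
Since $V_t$ is independent of $(u^t,\bar u^t)$,
$$\int\mathbb E_{P_u}\phi_I\,d(\pi_1-\pi_0)=\frac1M\sum_{t=1}^M\mathbb E\Big[\mathbf 1\{\|V_t\|_\infty\le b\}\big(\Psi(W_t)-\Psi(W_{t-1})\big)\Big].\tag{7}$$

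A symmetric variable $X\in[-1,1]$ satisfies $\mathbb Ee^{\lambda X}\le1+e^\lambda\mathbb EX^2$ for $\lambda>0$. Take $e^\lambda=k^\gamma$. Then (3) gives $\mathbb Ee^{\lambda V_{t,i}}\le e$, and so
$$\Pr(\|V_t\|_\infty>b)\le2e\,n\,k^{-\gamma b}\le6k^{-3}.$$
By (4) and (5), $0\le\Psi(W_t)\le M^2k+kM\le2k^3$. Removing the indicators therefore changes (7) by at most $12$, and the sum then telescopes. Applying (6) to $W_M$ and $W_0$ gives
$$\Big|\int\big(\mathbb E_{P_u}\phi_I-\|u_I\|^2\big)\,d(\pi_1-\pi_0)\Big|\le20B\sqrt\eta\,k+12 .$$
The function $\phi=\sum_{j=0}^J\phi_{I_j}$ lies in $\mathcal C$ and satisfies (2). ∎

## B Upper Bound from Type and Cotype: Proof of Theorem 5

### B.1 From Type to Entropy

The following estimate is classical in substance. We include a proof because we need it without logarithmic factors. It combines Maurey's empirical method (see [Car85]) with the duality argument of [TJ87].

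**Lemma 9 (Entropy Bound).** *Let $E$ have type $p>1$, and let $x_1,\dots,x_N$ lie in its unit ball. For every $\rho>0$, the set $K=\{(\theta(x_i))_i:\|\theta\|\le1\}$ is covered by at most $\exp(C(\sqrt N/\rho)^{p'})$ balls of radius $\rho$.*

*Proof.* Write $\|a\|_N=\|a\|/\sqrt N$ and $Sa=\frac1N\sum_ia_ix_i$. For $\|a\|_N\le1$, let $Q_a$ give mass $|a_i|/N$ to the label $(i,\operatorname{sign}a_i)$ and the remaining mass to the label $0$. Let $Q$ give mass $1/2$ to $0$ and mass $1/(4N)$ to each $(i,\pm)$. Then $\sum Q_a^2/Q\le6$.

Associate the vector $\pm x_i$ with $(i,\pm)$ and the zero vector with $0$. Let $\bar X$ be the average of $m$ independent draws. Under $Q_a$, symmetrization and type give $\mathbb E\|\bar X-Sa\|\le2Tm^{-1/p'}$.

The event $\|\bar X-Sa\|\le4Tm^{-1/p'}$ thus has probability at least $1/2$ under $Q_a^{\otimes m}$. By Cauchy–Schwarz, it has probability at least $6^{-m}/4$ under $Q^{\otimes m}$. These events are disjoint for points whose $S$-images are more than $8Tm^{-1/p'}$ apart. Hence the unit ball of $\|\cdot\|_N$ splits into at most $4\cdot6^m$ cells whose $S$-images have diameter at most $16Tm^{-1/p'}$.

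Now let $A\subset K$ have $\|\cdot\|_N$-diameter at most $r\le2$. Translate and rescale this partition to cover $A$. If $a,\tilde a\in A$ come from $\theta,\tilde\theta$ and share a cell, then
$$\|a-\tilde a\|_N^2=(\theta-\tilde\theta)\big(S(a-\tilde a)\big)\le32\,Trm^{-1/p'}.$$
This is at most $r^2/4$ for $m=\lceil(128T/r)^{p'}\rceil$. Halving the diameter therefore multiplies the number of cells by at most $\exp(Cr^{-p'})$. Iterate from $r=2$ until $r\le\rho/\sqrt N$, and sum the geometric series. ∎

### B.2 From Entropy and Cotype to Compressibility

**Lemma 10 (Compressibility of Sums).** *In the setting of Theorem 5, for each $\eta\in(0,1)$ there are $c_2,C$ such that $\{u\in K:\|u\|^2\le k\}$ is $(M,\eta)$-compressible on $I$ whenever $k\ge C$ and $|I|\le c_2k^{1+\alpha}M^\beta$.*

*Proof.* Let $u^j$ come from $\theta_j$, and put $W=\sum_j\xi_ju_I^j$. Let $K_I$ be the restriction of $K$ to $I$. By (F2), $\mathbb E\|\sum_j\xi_j\theta_j\|\le T^*M^{1/q'}$ for some constant $T^*$. With $A=4T^*M^{1/q'}/\eta^2$, Markov's inequality gives $\Pr(W\notin AK_I)\le\eta^2/4$.

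Let $\mathcal N$ consist of $0$ and the centers of a cover of $AK_I$ at radius $\frac\eta2\sqrt{kM}$. Since $\mathbb E\|W\|^2\le kM$,
$$\mathbb E\,\mathrm{dist}(W,\mathcal N)\le\tfrac\eta2\sqrt{kM}+\mathbb E\big[\|W\|\mathbf 1\{W\notin AK_I\}\big]\le\eta\sqrt{kM}.$$
Lemma 9 and the identity $2/q'-1+\beta=\alpha$ give
$$\log(2|\mathcal N|)\le\log4+C_\eta\Big(\frac{M^{2/q'}|I|}{kM}\Big)^{1/\alpha}\le\log4+C_\eta c_2^{1/\alpha}kM .$$
This is at most $\eta^2kM$ for small $c_2$ and large $k$. ∎

### B.3 From Compressibility to Correctness

We have $0<\beta\le\alpha\le1$. Take $\gamma=(\alpha+\beta-1)/3$ and the corresponding $\eta$ from Lemma 2. We choose $c_1$ small, and then the constant in the theorem large.

The assumption on $n$ makes $k$ at least a large multiple of both $L$ and $(L^\beta/\epsilon)^{1/(\alpha+\beta)}$. Consequently
$$1\le M_0\le k,\qquad n\le k/\epsilon\le k^3,\qquad n\le c_2k^{1+\alpha}M_0^\beta .$$
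Lemma 10 now gives condition (a) of Lemma 2. It also gives (b), because for $M\le k$,
$$\frac{2k^{1+2\gamma}M}{k^{1+\alpha}M^\beta}\le2k^{2\gamma+1-\alpha-\beta}=2k^{-\gamma}\le c_2 .$$
All of this remains true with $k_j$ in place of $k$, so every $\phi_j$ exists.

By (F3), we have $|\phi_j(z)-\|u\|^2|<k_j/8$ simultaneously for all $j$ with $\|u\|^2\le k_j$, except with probability
$$\sum_jCe^{-ck_j/M_0}\le\sum_jCe^{-2^jcL/c_1}\le\delta/2 .$$
Also, (1) fails with probability at most $\delta/4$. Suppose neither failure occurs.

If $\Delta\le\epsilon$, then $\|u\|^2\le k/4$, and no $\phi_j(z)$ exceeds its threshold. If $\Delta>5\epsilon$, then $\|u\|^2>k/2$. The least $j$ with $\|u\|^2\le k_j$ then has $\|u\|^2>k_j/2$, so $\phi_j(z)>3k_j/8$. ∎

## C Exchange and Nesting Rules: Proof of Lemma 4

In this section, $\lesssim$ hides a factor $C\log^C(3+D+k)$.

### C.1 The Exchange Rule

Besides the assumed bound, we have three others.

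- The zero library gives $w_E\le1$.
- All models of a $(D-1,1)$-library lie in one subspace of dimension at most $D$. Hence $w_E(D,k)\lesssim D^{-\lambda}$ for $D\ge2$. This bound is trivial for $D<2$.
- For $k\ge1$, take a $(k^2/4,k/2)$-library. Move each family up one level, and put $\{\{0\},V_*\}$ at level zero. The result is a $(0,k)$-library that retains all the models. Hence $w_E(D,k)\lesssim k^{-2\lambda-\nu}$. This bound is trivial for $k<1$.

Weighted geometric means of these four bounds give $\mathsf P$ on the convex hull of $(0,0)$, $(\lambda,0)$, $(0,2\lambda+\nu)$ and $(\lambda,\nu)$. This is the region in part 1. ∎

### C.2 The Nesting Rule

**Lemma 11 (Merging Libraries).** *Let $t\ge1$ be an integer, and let $m$ libraries with parameters $(D,k)$ be given. There is a library with parameters $(mD,\,2tk\log_2(2m))$ such that every sum of at most $t$ of their models lies in one of its models.*

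*Proof.* Add the base subspaces. Let $2^j$ be the least power of two that is at least $t\log_2(2m)$. At level $\ell+j$, take all sums of $t$ level-$\ell$ subspaces from the given libraries. There are at most $(m2^{2^\ell})^t\le2^{2^{\ell+j}}$ such sums. Each has dimension at most $tk^22^{-\ell}\le(2^jk)^22^{-\ell-j}$. Fill the remaining levels with $\{0\}$. This is an $(mD,2^jk)$-library. ∎

We now prove part 2 by a multiscale form of Maurey's sampling argument. Write $\tau=\tau(s)\le1$.

**Step 1: Change of density.** Let $v_1,\dots,v_n\in\ell_s(E)$. We may assume that they are nonzero, that $\sum_i\|v_i\|^2=1$, and that $\|\theta\|\le1$. Give the index $i$ probability $\mu(i)=\|v_i\|^2$, and set $x(i)=v_i/\|v_i\|$. Under the resulting isometry of $\mathbb R^n$ with $L_2(\mu)$, the vector to approximate is $f=\sum_g\theta_g(x_g)$.

The numbers $\pi_g=\mathbb E_\mu\|x_g\|^s$ sum to one. For $\pi_g>0$, put $X_g=\pi_g^{-1/s}x_g$ and $\Theta_g=\pi_g^{-1/s'}\theta_g$. Then $f=\mathbb E_{g\sim\pi}\Theta_g(X_g)$, and
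$$\mathbb E_\pi\|\Theta_g\|^{s'}\le1,\qquad\mathbb E_\pi\|X_g(i)\|^s=1\ \text{ for each }i,\qquad\mathbb E_\mu\|X_g\|^s=1\ \text{ for each }g.$$

**Step 2: Level sets.** Put $H(g,i)=\|\Theta_g\|^{s'}$ if $s>2$, and $H(g,i)=\|X_g(i)\|^s$ if $s\le2$. Let $A_1=\{H\le1\}$, and let $A_d=\{d/2<H\le d\}$ for $d=2,4,8,\dots$. By Markov's inequality,
$$\pi\{g:(g,i)\in A_d\}\le2/d\qquad\text{for every }i.\tag{8}$$
Define $f_{d,g}=\mathbf 1_{A_d}(g,\cdot)\,\Theta_g(X_g)$ and $f_d=\mathbb E_\pi f_{d,g}$. Then $f=\sum_df_d$.

Fix parameters $(D_1,k_1)$ and a number $w>w_E(D_1,k_1)$. For each $g$, take a random $(D_1,k_1)$-library for the vectors $\sqrt{\mu(i)}X_g(i)\in E$. If $s\le2$, use only the indices with $(g,i)\in A_d$, and extend by zero. In both cases the library does not depend on $\theta$.

Let $e$ be the difference between $f_{d,g}$ and a nearest point in a model of this library, where $g\sim\pi$. Then $e$ vanishes outside $A_d$. We claim that
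$$\mathbb E\|e\|^2\le2d^{1-\tau}w,\qquad\|\mathbb Ee\|^2\le\frac2d\,\mathbb E\|e\|^2.\tag{9}$$

For the first inequality, there are two cases.

- If $s>2$, then $\mathbb E_\mu\|X_g\|^2\le1$. Also $\|\Theta_g\|^2\le d^{2/s'}$ on $A_d$, which has $\pi$-measure at most $2/d$. Here $2/s'-1=1-\tau$.
- If $s\le2$, then $\mathbb E_\pi\|\Theta_g\|^2\le1$ and $\mathbb E_\mu\mathbf 1_{A_d}\|X_g\|^2\le d^{2/s-1}=d^{1-\tau}$.

The second inequality follows from (8) by Cauchy–Schwarz at each $i$. The same calculations without any approximation give
$$\mathbb E_\pi\|f_{d,g}\|^2\le2d^{1-\tau},\qquad\|f_d\|^2\le4d^{-\tau}.\tag{10}$$

**Step 3: Sampling groups at all scales.** Let $N$ be the least power of two that is at least $(3+D+k)^{1/\tau}$. Since $\lambda+\nu\le1$, we have $N^{-\tau}\le D^{-\lambda}k^{-\nu}$. By (10), $\|\sum_{d>N}f_d\|^2\le CN^{-\tau}$.

Draw $g_1,\dots,g_N$ independently from $\pi$, and put $S_{d,m}=\frac1m\sum_{j\le m}f_{d,g_j}$. For $d\le N$,
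$$f_d=S_{d,d}+\sum_{m=2d,4d,\dots,N}(S_{d,m}-S_{d,m/2})+(f_d-S_{d,N}).$$
By (10), the last term has mean squared norm at most $2d^{1-\tau}/N\le2N^{-\tau}$.

Call the other terms *pieces*. They are indexed by dyadic pairs $d\le m\le N$, so there are $O(\log^2N)$ of them. Piece $(d,m)$ has the form $\frac1m\sum_{j\le m}\pm f_{d,g_j}$. Its signs are fixed, and they sum to zero unless $m=d$.

**Step 4: Approximating one piece.** Set
$$D_1=D/m,\qquad k_1=\begin{cases}k/m,&s\le2,\\ kd/m,&s>2.\end{cases}$$
By hypothesis we can take $w\lesssim D_1^{-\lambda}k_1^{-\nu}$. Draw a library for each $g_j$ independently, as in Step 2. The errors $e_1,\dots,e_m$ are i.i.d., so (9) gives
$$\mathbb E\Big\|\frac1m\sum_j\pm e_j\Big\|^2\le\frac{\mathbb E\|e\|^2}m+\mathbf 1\{m=d\}\|\mathbb Ee\|^2\le\frac{6d^{1-\tau}}m\,w .$$
The right side is $\lesssim D^{-\lambda}k^{-\nu}$ times
$$\begin{cases}d^{1-\tau}m^{\lambda+\nu-1}\le m^{\lambda+\nu-\tau},&s\le2,\\ d^{\lambda-\tau}(m/d)^{\lambda+\nu-1},&s>2.\end{cases}$$
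In the first case $a(s)=\tau$, and in the second $a(s)=1$. The hypotheses $\lambda\le\tau$ and $\lambda+\nu\le a(s)$ make both factors at most one.

It remains to put the approximation in a single library. If $s\le2$, apply Lemma 11 with $t=m$.

If $s>2$, only the groups $g_j$ belonging to $A_d$ need a nonzero approximation. Their number is binomial with mean at most $2m/d$. By Chernoff's bound, it exceeds $t=\lceil12(m/d)\log_2(2N)\rceil$ with probability at most $2^{-t}\le N^{-3}$. On that event, approximate the piece by zero. The piece has norm at most $d^{1/s'}\le N$, so this adds at most $1/N$ to the mean squared error. Now apply Lemma 11 with this $t$.

In both cases, we obtain a library with parameters $(D,Ck\log^2N)$ whose construction does not involve $\theta$. It approximates the piece with mean squared error $\lesssim D^{-\lambda}k^{-\nu}$.

**Step 5: Summing the pieces.** Merge the libraries of all pieces by Lemma 11, and add the errors by Minkowski's inequality. This gives
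$$w_{\ell_s(E)}(GD,Gk)\lesssim D^{-\lambda}k^{-\nu},\qquad G=C\log^C(3+D+k).$$
Apply this with $(D/G,k/G)$ in place of $(D,k)$. Since $w_{\ell_s(E)}$ is nonincreasing in both arguments, $\mathsf P(\lambda,\nu)$ follows. ∎

## D Upper Bound for Nested Norms: Proof of Theorem 6

**Step 1: Building the library.** Let $E_{h+1}=\mathbb R$ and $E_i=\ell_{s_i}(E_{i+1})$. For the space $\mathbb R$, all signals lie on one line. Thus $w_{\mathbb R}(D,k)=0$ if $D\ge1$ or $k\ge1$, and $\mathbb R$ has every property $\mathsf P(\lambda,\nu)$.

Put
$$r_i=\min_{j\ge i}\tau(s_j),\qquad\kappa_i=\min_{j\ge i}\big[a(s_j)+r_j\big].$$
Since $a\ge\tau$, we have $\kappa_i\ge2r_i$. We show by downward induction that $E_i$ has $\mathsf P(r_i,\kappa_i-2r_i)$.

First, $E_{i+1}$ has this property. For $i=h$ this was just noted. For $i<h$ it follows from the exchange rule, since $r_i\le r_{i+1}$ and $\kappa_i\le\kappa_{i+1}$. The nesting rule then applies, because $r_i\le\tau(s_i)$ and $\kappa_i-r_i\le a(s_i)$.

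As $\kappa_1=\kappa$, we obtain $w_E(k^2,k)\le C\log^C(3+k)\,k^{-\kappa}$. Choose $k=O(\epsilon^{-1/\kappa}\log^C(1/\epsilon))$, with $k\ge1$, so that this bound is below $10^{-4}\epsilon$. By Markov's inequality, $\mathrm{dist}(u,\mathcal L)^2\le0.01\,n\epsilon$ with probability at least $0.99$.

**Step 2: Controlling the noise over all models.** Condition on the design and the library. The vector $\zeta=Y-u$ has independent centered coordinates in $[-1,1]$, each of variance $\sigma^2/4$.

For a model $V$, let $Q_\ell$ be the projection onto $V_*+V_0+\dots+V_\ell$ minus the projection onto the preceding sum. Then $\Pi_V=\Pi_{V_*}+\sum_\ell Q_\ell$. Each $Q_\ell$ is an orthogonal projection of rank at most $k^22^{-\ell}$, and it takes at most $2^{2^{\ell+1}}$ values as $V$ varies.

Apply (F4) with $t=C2^\ell$ to each of these values, and with $t=C$ to $\Pi_{V_*}$. Every resulting deviation is $O(k)$. A union bound gives, with probability at least $0.99$,
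$$\max_V\Big|\|\Pi_V\zeta\|^2-\tfrac14\sigma^2\dim V\Big|\le Ck\log(2k).$$
There are at most $2^{2k}$ models. Hoeffding's inequality therefore gives $\max_V|\langle\Pi_Vu,\zeta\rangle|\le C\sqrt k\,\|u\|$ with probability at least $0.99$.

**Step 3: Correctness.** We have $\max_V\|\Pi_Vu\|^2=\|u\|^2-\mathrm{dist}(u,\mathcal L)^2$. Replacing $\sigma^2$ by $\hat\sigma^2$ costs at most $n\epsilon/40$, because $\dim V\le n$. On the events above,
$$\big|\hat T-\|u\|^2\big|\le0.1\|u\|^2+Ck\log(2k)+0.035\,n\epsilon .$$
Take $n$ to be a large multiple of $k\log(2k)/\epsilon$, so that the last two terms total at most $0.05\,n\epsilon$. On the event (1), $\hat T\le0.38\,n\epsilon$ if $\Delta\le\epsilon$, and $\hat T\ge0.76\,n\epsilon$ if $\Delta>5\epsilon$. The total failure probability is below $1/4$. ∎

## E Lower Bounds: Proof of Theorem 7

**Step 1: Responses with a fixed variance.** Fix a covariate distribution. For $|f|\le1/2$, let $\mathcal D_f$ have responses
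$$\Pr(y=\pm1\mid x)=\tfrac12\big(\tfrac12+f(x)^2\pm f(x)\big),\qquad\Pr(y=0\mid x)=\tfrac12-f(x)^2 .$$
The conditional mean is $f(x)$, and the conditional variance is exactly $1/2$. The likelihood ratio against $\mathcal D_0$ is $R_f=1+2fy+2f^2(2y^2-1)$. Hence
$$\mathbb E_{\mathcal D_0}R_fR_{\tilde f}=1+2\,\mathbb Ef\tilde f+4\,\mathbb Ef^2\tilde f^2.\tag{11}$$

The survey comes from $\mathcal D_0$. The population is either $\mathcal D_0$, or $\mathcal D_f$ for a random $f$ with $\mathbb Ef^2=16\epsilon$. For $f_S=0$, and indeed whenever $\mathbb Ef_S^2\le\epsilon$, the first must be accepted and the second rejected.

Let $R$ be the likelihood ratio of the $n$-sample mixture against $\mathcal D_0^{\otimes n}$. Cauchy–Schwarz on the rejection event shows that a correct tester requires
$$\mathbb E_{\mathcal D_0^{\otimes n}}R^2\ge(1-\delta)^2/\delta\ge e^{L/2}.\tag{12}$$
A single covariate value with $f=4\sqrt\epsilon$ already gives $n\ge cL/\epsilon$, by (11) and (12).

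**Step 2: A general mixture bound.** Let $\omega=(J_i,s_i)_{i\le m}$ be uniform on $([d]\times\{\pm1\})^m$. Suppose there are $f_\omega\in\frac12\mathcal F_E$ and $\rho\ge16\epsilon$ with
$$\mathbb Ef_\omega f_{\tilde\omega}=\frac\rho m\sum_is_i\tilde s_i\mathbf 1\{J_i=\tilde J_i\},\qquad\mathbb Ef_\omega^4\le3\rho^2.\tag{13}$$
Scale the functions down so that $\rho=16\epsilon$. If $2n\rho\le m$, then (11) gives
$$\mathbb ER^2\le e^{12n\rho^2}\Big(1+\frac{\cosh(2n\rho/m)-1}d\Big)^m\le\exp\Big(12n\rho^2+\frac{4n^2\rho^2}{md}\Big).$$
Comparing with (12),
$$n\ge c\min\Big\{\frac L{\epsilon^2},\ \frac m\epsilon,\ \frac{\sqrt{mdL}}\epsilon\Big\}.\tag{14}$$
Without Assumption 2, we may instead use $y\in\{\pm1\}$ with mean $f$. The right side of (11) becomes $1+\mathbb Ef\tilde f$, and the first term in (14) disappears.

**Step 3: Two designs.** Let $(e_{ij})_{i\le m,\,j\le d}$ witness local containment of the space in the first column below. Let $I$ be uniform on $[m]$ and independent of the signs $\xi_{ij}$. Define $\theta_\omega(e_{iJ_i})$ as in the table, and let $\theta_\omega$ vanish on the other $e_{ij}$.

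| Space | Covariate $x$ | $\theta_\omega(e_{iJ_i})$ | $\rho$ |
|---|---|---|---|
| $\ell_q^{md}$ | $(md)^{-1/q}\sum_{i,j}\xi_{ij}e_{ij}$ | $\frac14s_im^{-1/q'}$ | $\frac1{16}m^{-1}d^{-2/q}$ |
| $\ell_p^m(\ell_q^d)$ | $d^{-1/q}\sum_j\xi_{Ij}e_{Ij}$ | $\frac14s_im^{-1/p'}$ | $\frac1{16}m^{-2/p'}d^{-2/q}$ |

In both rows $\|x\|\le1$, and $\theta_\omega$ has norm at most $1/2$ on the span. Extend it to $E$ by Hahn–Banach, and put $f_\omega(x)=\theta_\omega(x)$.

In the first row, $f_\omega=\sqrt{\rho/m}\sum_is_i\xi_{iJ_i}$. In the second, $f_\omega=\sqrt\rho\,s_I\xi_{IJ_I}$. Both satisfy (13).

**Step 4: Choice of parameters.**

*Part 1.* Use the first row with $m=\lfloor2^{-9}(L^{2/q}/\epsilon)^{q/(q+2)}\rfloor$. If $m<L$, the claim follows from $n\ge cL/\epsilon$. Otherwise take $d=\lceil m/L\rceil\le2m/L$. Then $md^{2/q}\le2^{-8}/\epsilon$, so $\rho\ge16\epsilon$. Since $m\le L/\epsilon$ and $\sqrt{mdL}\ge m$, (14) gives $n\ge cm/\epsilon$.

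*Part 2.* Use the second row with $d=1$ and $m=\lfloor(256\epsilon)^{-p'/2}\rfloor$. For $p=1$, take $m$ arbitrarily large. If $m\ge L$, apply (14). If $m<L$, use $n\ge cL/\epsilon\ge c\sqrt{mL}/\epsilon$.

*Part 3.* Use the second row with $d=m=\lfloor(256\epsilon)^{-1/(2/p'+2/q)}\rfloor$, and apply (14). ∎

## F Optimal Sample Complexity: Proof of Corollary 8

The lower bounds in parts 1–4 follow from (F1) and Theorem 7. The upper bound in part 1 is that of SurVerify.

Parts 3 and 4 follow from Theorem 5 with $(\alpha,\beta)=(1,2/q)$ and $(\alpha,\beta)=(2/p',2/p')$, respectively. For part 2 with $p>4/3$, apply Theorem 5 with types tending to $p_E$ and cotypes tending to $q_E$.

For part 5, the upper bound is the better of Theorem 6 and SurVerify. For the lower bound, take $i\le j$ attaining $\kappa$. The space $E$ contains isometric copies of $\ell_{s_i}$ and $\ell_{s_j}$, and also of $\ell_{s_i}(\ell_{s_j})$ if $i<j$. There are three cases.

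- If $s_j\le2$, put $s=\min(s_i,s_j)$. Then $\kappa=a(s_i)+a(s_j)\ge4/s'$, and Theorem 7(2) applies.
- If $s_j>2$ and $s_i\ge2$, then $\kappa=1+2/s_j$, and Theorem 7(1) applies.
- If $s_i<2<s_j$, then $i<j$ and $\kappa=2/s_i'+2/s_j$, and Theorem 7(3) applies.

In each case, $n_E(\epsilon)\ge c\,\epsilon^{-1-\min\{1,1/\kappa\}}$. ∎
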